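# Graph Bandits with Nearly Harmonic Preferences: Optimal Gains and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $n$ users on a known connected unweighted graph, where each user's vector in $\mathbb R^d$ lies within $\varepsilon$ of the average of its neighbours' vectors. This residual of the random-walk Laplacian is central to the analysis of **GraphUCB** by Yang, Dong and Toni. Their regret bound improves on independent learning by a factor $\Psi$, which stays above a constant on every graph. We determine, up to absolute constants, the best factor that can be guaranteed on all large connected graphs. Over $T\ge d^2n$ rounds, the optimal network regret is
$$\Theta\big(\varepsilon^{1/7}d^{6/7}n^{3/7}T^{4/7}\big).$$
For $d\ge2$, the smallest regret that can be guaranteed to all users simultaneously is
$$\Theta\Big(\big(\varepsilon/\log(e/\varepsilon)\big)^{1/10}d^{3/5}(T/n)^{7/10}\Big).$$
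Each rate holds until it meets the rate of independent learning, which is a lower bound from then on. We also find the exact dependence on the ratio of largest to smallest degree. Both rates are attained by algorithms that only solve convex programs of polynomial size.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses an arm $x\in\mathbb R^d$ and observes $x^\top\theta$ plus noise. Suppose that $n$ users, with different vectors $\theta_i$, arrive uniformly at random for $T$ rounds. Learning each user separately costs regret $\tilde O(d\sqrt{T/n})$ per user and $\tilde O(d\sqrt{nT})$ over the network [3].

A graph on the users can lower this cost. Yang, Dong and Toni [1] measure the agreement between graph and preferences by
$$\Delta_i=\theta_i-\frac1{D_i}\sum_{j\sim i}\theta_j ,$$
where $D_i$ is the degree of $i$. They state a regret bound for each user, and then for the network, which multiplies the rates above by a factor $\Psi<1$. They favour the random-walk Laplacian because their guarantee then does not deteriorate with the degrees.

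This leaves open how small such a factor can be. A small $\Delta_i$ does not make neighbours similar, since a user can be the exact average of two very different neighbours. It is therefore unclear whether small residuals help on every graph, and whether they help every user. We answer both questions.

- We give the optimal factor for network regret over all connected graphs. It scales as $\varepsilon^{1/7}$, and as $\varepsilon^{1/5}$ when the degree ratio is bounded.
- We give the optimal factor for the largest single-user regret. It scales as $(\varepsilon/\log(e/\varepsilon))^{1/10}$, with the logarithm present in both bounds.
- These results separate the two objectives. The network gains from the graph for up to order $d^2\varepsilon^{-2}$ rounds per user. A gain for every user can be guaranteed only up to order $d^2\sqrt{\log(e/\varepsilon)/\varepsilon}$ rounds per user.
- We compare the three standard Laplacians by their minimax single-user regret.

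## 2 Related work

Work on multi-user bandits bears on our question in two ways: through *i)* graph regularization and *ii)* the limits of collaboration.

Graph regularization begins with **Gob.Lin** [2] and includes Thompson sampling [4]. Wu and Amini [5] recently bounded network regret by the effective dimension of a Laplacian kernel. These works assume small differences along edges. For spectral bandits, where the vertices are arms, Kocák et al. [6] prove a lower bound on a union of cliques.

On collaboration, Huang et al. [7] find the optimal regret when users are drawn from a Gaussian population. In their model the individual and average rates coincide. Réda et al. [8] and Salgia et al. [9] study agents whose rewards mix the local rewards of other agents, and [9] derives lower bounds above $\sqrt T$. One agent must then explore on behalf of another. The same mechanism appears in our single-user lower bound.

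Our exponents have their origin in random-walk theory. Barnes and Feige [10] show that a walk on any connected graph finds $N$ vertices in expected time $O(N^3)$. Extending Landau and Odlyzko [11], Lyons and Oveis Gharan [12] show that the $k$-th eigenvalue of the random-walk Laplacian is $\Omega(k^3/n^3)$ for $k\ge2$, and $\Omega(k^2/n^2)$ on regular graphs. We prove the counterpart for singular values. Dense pieces joined by long paths are the classical extremal graphs in that theory, and our hard graphs adapt them. A denoising rate valid on all connected graphs is known for total variation [13], where the path is a hardest graph. In our problem it is not.

The closest work is [1], which we go beyond in three respects.

- Its factor $\Psi$ is bounded below by a constant (Section 6.3). Ours tends to zero polynomially in $\varepsilon$.
- It has no lower bound. To our knowledge, none was known for its residual condition.
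- It obtains network regret by summing single-user bounds. We show that summing a common bound for all users can lose a polynomial factor.

We borrow the divisible sandpile [14], log-determinant exploration with its reduction to regression [15], the online Newton step [16], higher-order Laplacian penalties [17], and the hypercube testing argument [18, Chapter 24]. We prove the forms we need.

## 3 Setting

The users are the vertices of a known connected simple unweighted graph $G$, with adjacency matrix $W$ and degree matrix $D$. Put $L=D-W$ and $\mathcal L=D^{-1}L$. For an integer $3\le\kappa\le n$, let $\mathfrak G_\kappa$ be the set of connected $n$-vertex graphs with $D_{\max}\le\kappa D_{\min}$. Thus $\mathfrak G_n$ contains all connected graphs, and $\mathfrak G_3$ contains all the regular ones. Arbitrary weights are excluded because edges of negligible weight would make connectivity meaningless.

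The matrix $\Theta$ has rows $\theta_i$, so $\mathcal L\Theta$ has rows $\Delta_i$. The agent knows $T$ and $\varepsilon\in(0,1]$, and knows that $\Theta$ lies in
$$\mathcal C_G(\varepsilon)=\{\Theta:\ \|\theta_i\|_2\le1\text{ and }\|\Delta_i\|_2\le\varepsilon\text{ for all }i\}.$$
The arm set $\mathcal D$ is a finite subset of the unit ball that spans $\mathbb R^d$. In round $t$ a user $i_t$ is drawn independently and uniformly. The agent sees $i_t$, selects $x_t\in\mathcal D$, and observes $y_t=x_t^\top\theta_{i_t}+\eta_t$. The noise has conditional mean zero and conditional variance at most one. The single-user and network regrets are
$$R_{i,T}=\mathbb E\sum_{t\le T:\ i_t=i}\ \max_{x\in\mathcal D}(x-x_t)^\top\theta_i,\qquad R_T=\sum_iR_{i,T}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Write
$$s=T/n,\qquad \nu=d/\sqrt s,\qquad \ell=\log(e/\varepsilon),\qquad h(x)=x^2\min(x,\kappa).$$
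Note that $a^2h(x)\le h(ax)\le a^3h(x)$ for $a\ge1$. We assume throughout that
$$T\ge d^2n,\qquad \varepsilon n\kappa\ge C_0, \tag{1}$$
where $C_0$ is a large absolute constant. The first condition is $\nu\le1$, the range in which the baseline $d\sqrt s$ is nontrivial. For the class of all graphs, the second is $n\ge\sqrt{C_0/\varepsilon}$.

The optimal factors will be
$$\Psi_{\rm net}=\min\Big\{1,\Big(\frac{\varepsilon}{\nu}\Big)^{1/7},\Big(\frac{\kappa\varepsilon}{\nu}\Big)^{1/5}\Big\},\qquad
\Psi_{\rm usr}=\min\Big\{1,\Big(\frac{\varepsilon}{\ell\nu^4}\Big)^{1/10},\Big(\frac{\kappa\varepsilon}{\ell\nu^3}\Big)^{1/7}\Big\}.$$
Each comes with a per-round regret $r$ and a number of users to pool. For network regret these are
$$r=\nu\Psi_{\rm net},\qquad N=\nu^2/r^2\ge1,\qquad\text{so that}\quad r\le\varepsilon h(N). \tag{2}$$
For single-user regret they are
$$r=\nu\Psi_{\rm usr}\le\varepsilon^{1/10},\qquad M=\nu^2/r^3\ge1/r,\qquad\text{so that}\quad r\ell\le\varepsilon h(M). \tag{3}$$
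The last inequality in each line is an equality when the corresponding factor is below one.

For $C_0$ large enough, (1) implies that $n_0=\lfloor n/100\rfloor$ satisfies
$$n_0\ge\ell^2,\qquad \varepsilon n_0\min(n_0,\kappa)\ge1,\qquad \varepsilon h(n_0)\ge\ell. \tag{4}$$
Hence $N\le n_0$, and $M\le n_0$ if $\Psi_{\rm usr}<1$. In particular, the third entry of each minimum can be dropped when $\kappa=n$.

## 4 Laplacian-Residual Estimators

We first express $\theta_i$ as an average over many users, up to a small bias. Place unit mass at $i$, let each vertex $j$ hold at most $b_j$, and spread any excess evenly over its neighbours. This is the divisible sandpile. We use its variational form, with $e_i$ denoting a standard basis vector.

**Lemma 1.** *Let $G\in\mathfrak G_\kappa$, and let $b_j>0$ satisfy $\sum_jb_j>1$. The function $\frac12v^\top Lv+(b-e_i)^\top v$ has a minimizer $v$ over $v\ge0$. Let $S$ be its support and $w=e_i-Lv$. Then $w$ is a probability vector, $w\le b$, $w=b$ on $S$, and*
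$$\theta_i-\sum_jw_j\theta_j=\sum_{j\in S}D_jv_j\Delta_j. \tag{5}$$
*If every $b_j$ equals $1/m$ for a real $1\le m<n$, then $|S|\le m$ and $D_jv_j\le9h(m)/m$.*

*Proof.* See Appendix A.

So pooling $m$ users costs bias at most $9\varepsilon m^3$ on every connected graph.

For network regret we regularize by the residuals themselves. Let $\vartheta\in\mathbb R^{nd}$ be the concatenation of the $\theta_i$, and define
$$A_0=\frac dN\big(I_n+\varepsilon^{-2}\mathcal L^\top\mathcal L\big)\otimes I_d,\qquad\text{so that}\quad
\|\vartheta\|_{A_0}^2=\frac dN\sum_i\big(\|\theta_i\|^2+\varepsilon^{-2}\|\Delta_i\|^2\big). \tag{6}$$
Because $\mathcal L$ need not be symmetric, this penalty is governed by its singular values.

**Lemma 2.** *For $G\in\mathfrak G_\kappa$, the singular values $0=\sigma_1\le\dots\le\sigma_n$ of $\mathcal L$ satisfy*
$$\sigma_k\ge\frac1{140\,h(n/k)}\qquad(2\le k\le n).$$

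*Proof.* See Appendix B.

### 4.1 Construction of Single-User Weights

User $j$ can test the good arms of user $i$ cheaply when $\theta_j$ is close to $\theta_i$. Such users should receive more weight. Define, by a linear program,
$$\omega_{ij}=\max\{f_i-f_j:\ f\in\mathbb R^n,\ \|f\|_\infty\le1,\ \|\mathcal Lf\|_\infty\le\varepsilon\}\in[0,2].$$
Projecting $\Theta$ on a unit vector shows that $\|\theta_i-\theta_j\|\le\omega_{ij}$ on $\mathcal C_G(\varepsilon)$.

Suppose $\Psi_{\rm usr}<1$. Take $r,M$ from (3) and put $\rho=\sqrt r$. Let $w^i$ be the vector of Lemma 1 with capacities
$$b_j=\frac1{M(\rho+\omega_{ij})}. \tag{7}$$
These are admissible, since $b_j\ge1/(3M)$ and $3M<n$.

**Lemma 3.** *For $G\in\mathfrak G_\kappa$, $\Theta\in\mathcal C_G(\varepsilon)$ and every $i$,*
$$\Big\|\theta_i-\sum_jw^i_j\theta_j\Big\|\lesssim\frac{\varepsilon h(M)}{\ell}=r .$$

*Proof.* See Appendix C.

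This saves a factor $\ell$ over the bound for uniform capacities. If the mass at $i$ has difficulty escaping, then preferences vary slowly near $i$. The capacities there are then large, and their sum grows like a harmonic series.

## 5 Algorithms

For a distribution $p$ on $\mathcal D$, write $Q(p)=\mathbb E_{x\sim p}\,xx^\top$. Given an estimate $\hat\theta$, its estimated gaps are $c(x)=\max_{x'\in\mathcal D}(x'-x)^\top\hat\theta$. For $\beta>0$, let $\mathrm{Design}(\hat\theta,\beta)$ be a maximizer of the concave function $\frac\beta d\log\det Q(p)-\mathbb E_p c$, as in [15].

**Lemma 4.** *The distribution $p=\mathrm{Design}(\hat\theta,\beta)$ satisfies $\mathbb E_pc\le\beta$ and $\|x\|^2_{Q(p)^{-1}}\le\frac d\beta(\beta+c(x))$ for all $x\in\mathcal D$.*

*Proof.* The derivative towards the point mass at $x$ is nonpositive. This gives $\frac\beta d\|x\|^2_{Q(p)^{-1}}+\mathbb E_pc\le\beta+c(x)$. Both claims follow, since $c\ge0$ and $\min c=0$. ∎

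> **Algorithm 1: HarmonicCB.** Take $r,N$ from (2), $A_0$ from (6), and $\hat\vartheta_0=0$. In round $t$:
>
> 1. Draw $x_t$ from $\mathrm{Design}(\hat\theta,r)$, where $\hat\theta$ is block $i_t$ of $\hat\vartheta_{t-1}$.
> 2. Set $\phi_t=e_{i_t}\otimes x_t$ and $A_t=A_{t-1}+\phi_t\phi_t^\top$.
> 3. Let $\hat\vartheta_t$ be the projection of $\hat\vartheta_{t-1}+A_t^{-1}\phi_t(y_t-\phi_t^\top\hat\vartheta_{t-1})$ onto $\{\vartheta:\max_i\|\theta_i\|\le1\}$ in the norm $\|\cdot\|_{A_t}$.

The second algorithm works in stages. In a stage of $T'$ rounds where each user $j$ draws arms from a fixed distribution $p_j$, it forms the estimates
$$\bar\theta_i=\frac n{T'}\sum_{t\text{ in the stage}}w^i_{i_t}\,Q(p_{i_t})^{-1}x_ty_t . \tag{8}$$

> **Algorithm 2: HarmonicCB-User.** Take $r,\rho,w^i$ from Section 4.1. Stop whenever round $T$ is completed.
>
> 1. For $\lceil rT\rceil$ rounds, use $p_j=\mathrm{Design}(0,1)$. Call the estimates (8) $\tilde\theta_i$, and their estimated gaps $c_i$.
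> 2. For $\lceil\rho T\rceil$ rounds, use $p_j=\mathrm{Design}(\tilde\theta_j,\rho)$. Call the estimates (8) $\hat\theta_i$.
> 3. From then on, give user $i$ a maximizer of $x^\top\hat\theta_i$ over $\mathcal D_i=\{x\in\mathcal D:c_i(x)\le\rho\}$.

Every optimization in the two algorithms is a convex program of size polynomial in $n$, $d$ and $|\mathcal D|$. We analyse exact solutions.

## 6 Analysis

### 6.1 Regret Upper Bound

**Theorem 1.** *Assume (1). For every $G\in\mathfrak G_\kappa$, every arm set and every $\Theta\in\mathcal C_G(\varepsilon)$:*

*(i) If $\Psi_{\rm net}<1$, Algorithm 1 has $R_T\lesssim\Psi_{\rm net}\,d\sqrt{nT}$.*

*(ii) If $\Psi_{\rm usr}<1$, Algorithm 2 has $\max_iR_{i,T}\lesssim\Psi_{\rm usr}\,d\sqrt{T/n}$.*

*Proof.* See Appendices D and E.

When a factor equals one, independent learners attain the corresponding bound up to logarithms [3].

### 6.2 Regret Lower Bound

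**Theorem 2.** *Assume (1). Let $\mathcal D=\{\pm d^{-1/2}\}^d$ and let the noise be independent standard Gaussian.*

*(i) There is a connected $n$-vertex graph $G$ of maximum degree at most $\kappa$ on which every policy has*
$$\sup_{\Theta\in\mathcal C_G(\varepsilon)}R_T\gtrsim\Psi_{\rm net}\,d\sqrt{nT}.$$

*(ii) If $d\ge2$, there is such a graph on which every policy has*
$$\sup_{\Theta\in\mathcal C_G(\varepsilon)}\max_iR_{i,T}\gtrsim\Psi_{\rm usr}\,d\sqrt{T/n}.$$

*Proof.* See Appendices F and G.

These graphs belong to $\mathfrak G_\kappa$, so the two theorems match. Setting $\kappa=n$ gives the rates in the abstract.

**Remark 1.** Take $\kappa=n$ and $T/n=d^2\varepsilon^{-1/2}$. Then $\Psi_{\rm net}=\varepsilon^{3/28}$, whereas $\Psi_{\rm usr}=\ell^{-1/10}$. The network gains a polynomial factor on every graph, but on some graph the worst-served user gains only a power of a logarithm. That user sits on a path between two communities with opposite preferences. Almost everyone who could supply information about this user must play a clearly bad arm to do so.

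### 6.3 Comparison with GraphUCB and with Other Laplacians

The factor $\Psi_{i,T}$ of [1] is the ratio of $\sum_t\|x_t\|^2_{\Lambda_{i,t}^{-1}}$ to $\sum_t\|x_t\|^2_{V_{i,t}^{-1}}$, both summed over the rounds of user $i$. In the notation of that paper,
$$V_{i,t}=A_{i,t}+\alpha I,\qquad \Lambda_{i,t}=A_{i,t}+2\alpha I+\alpha^2\sum_j\mathcal L_{ij}^2A_{j,t}^{-1},$$
where the Gram matrices are regularized so that $A_{j,t}\succeq\lambda I$. Since $\sum_j\mathcal L_{ij}^2\le2$, we have $\Lambda_{i,t}\preceq(2+2\alpha/\lambda)V_{i,t}$. Therefore
$$\Psi_{i,T}\ge(2+2\alpha/\lambda)^{-1}$$
on every graph. This is $1/202$ for the values $\alpha=1$ and $\lambda=0.01$ used there. For fixed $\alpha$ and $\lambda$, the stated bound thus has the order of independent learning even when every $\Delta_i$ vanishes.

The authors of [1] also ask which Laplacian to use. The following gives a minimax comparison.

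**Proposition 1.** *Let $T\ge d^2n$.*

*(i) Replace $\mathcal L$ by $L$ in the definition of $\mathcal C_G(\varepsilon)$ and in the algorithms, and assume $\varepsilon n\ge C_0$. Then Theorems 1 and 2 hold over all connected graphs, with the factors for $\kappa=3$.*

*(ii) Replace $\mathcal L$ by $D^{-1/2}LD^{-1/2}$. On a star, with the arms and noise of Theorem 2, every policy has $\max_iR_{i,T}\ge\frac18d\sqrt{T/n}$ on some instance whose residuals are all zero.*

*Proof.* See Appendix H.

Part (ii) supports the objection in [1] to the symmetric normalization. The combinatorial Laplacian gives better exponents than the random-walk Laplacian, but requires the stronger assumption $\|\Delta_i\|\le\varepsilon/D_i$.

## 7 Conclusion

Small random-walk residuals reduce regret polynomially on every large connected graph. The best guarantee has exponent $1/7$ for the network and $1/10$, with a logarithmic correction, for all users simultaneously. These are worst-case results over $\mathfrak G_\kappa$, and a particular graph may allow more. We have not treated an unknown $\varepsilon$, networks too small for (1), or the single-user lower bound for $d=1$.

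## Appendix A

Call a nonzero $v\ge0$ a *unit potential* if it vanishes somewhere and $\sum_j((Lv)_j)_+\le1$. Put $\gamma=\max(1,D_{\min}/8)$.

**Lemma 5.** *Let $v$ be a unit potential on a connected graph $G$, with support $S$ and maximum $\bar v$.*

*(a) $|v_j-v_k|\le1$ whenever $j\sim k$.*

*(b) $\gamma\bar v\le|S|$.*

*(c) If $G\in\mathfrak G_\kappa$, then $D_jv_j\le1+8\gamma\bar v\min(|S|,\kappa)\le9h(|S|)/|S|$ for every $j$.*

*(d) $(v-t)_+$ is a unit potential for $0\le t<\bar v$.*

*Proof.* For $t\ge0$,
$$\sum_{j\sim k:\ v_j>t\ge v_k}(v_j-v_k)=\sum_{j:\ v_j>t}(Lv)_j\le1 .$$
Taking $t$ to be the smaller value on an edge gives (a). Taking $t=0$ gives $D_j^{\rm out}v_j\le1$, where $D_j^{\rm out}$ counts the neighbours of $j$ outside $S$.

For (b), part (a) and connectivity give $\bar v\le|S|$. It remains to show $\bar v\le8|S|/D_{\min}$, and we may assume $\bar v>2/D_{\min}$. Take a shortest path, with $k$ edges, from a maximizer of $v$ to the set $\{v\le2/D_{\min}\}$. Each of its first $k$ vertices has $D_j^{\rm out}<D_{\min}/2$, so has more than $D_{\min}/2$ neighbours in $S$. No vertex is adjacent to more than three vertices of a shortest path. Hence $k\le6|S|/D_{\min}$, and by (a),
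$$\bar v\le k+2/D_{\min}\le8|S|/D_{\min}.$$

For (c), we have both $D_jv_j\le|S|\bar v+1$ and $D_jv_j\le\kappa D_{\min}\bar v\le8\kappa\gamma\bar v$. The second inequality in (c) follows from (b).

For (d), $L(v-t)_+\le Lv$ where $v>t$, and $L(v-t)_+\le0$ elsewhere. ∎

**Proof of Lemma 1.** Write $v\ge0$ as $t\mathbf1+u$ with $t=\min v$. By connectivity, $u^\top Lu$ is at least a positive graph-dependent multiple of $\|u\|^2$. The coefficient of $t$ in the objective is $\sum_jb_j-1>0$. So the objective is coercive and has a minimizer.

The optimality conditions are $Lv+b-e_i\ge0$, with equality on $S$. Thus $w\le b$, with $w=b$ on $S$. Outside $S$ we have $Lv\le0$, so $w\ge0$ there too. Also $\sum_jw_j=1$, because $\mathbf 1^\top L=0$. The identity
$$e_i^\top=w^\top+(Dv)^\top\mathcal L \tag{9}$$
gives (5).

Since $\sum_{j\in S}b_j\le1$, the function $v$ vanishes somewhere. Since $Lv\le e_i$, it is either zero or a unit potential. For $b\equiv1/m$ we get $|S|\le m$. Lemma 5(c) finishes the proof, as $h(x)/x$ is increasing. ∎

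## Appendix B

**Proof of Lemma 2.** Apply Lemma 1 to every $i$ with $m=3n/(2k)\in(1,n)$. Stacking (9) gives $I=K+U\mathcal L$, where $K$ has rows $w^\top$ and $U$ has rows $(Dv)^\top$. By that lemma,
$$\|K\|_F^2\le n/m,\qquad \|U\|_F^2\le81h(m)^2\,n/m.$$
Let $P$ project orthogonally onto the right singular vectors for $\sigma_1,\dots,\sigma_k$. Then
$$\sqrt k=\|P\|_F\le\|KP\|_F+\|U\mathcal LP\|_F\le\sqrt{2k/3}\,\big(1+9h(m)\sigma_k\big).$$
Since $h(m)\le\frac{27}8h(n/k)$, this yields
$$\sigma_k\,h(n/k)\ge\frac{8(\sqrt{3/2}-1)}{243}>\frac1{140}. \qquad ∎$$

## Appendix C

**Proof of Lemma 3.** Let $v$ and $S$ come from Lemma 1 with capacities (7). By (5) we may assume $v\ne0$. From $\sum_{j\in S}b_j\le1$,
$$\sum_{j\in S}\frac1{\rho+\omega_{ij}}\le M,\qquad |S|\le3M. \tag{10}$$

*Step 1: exit times.* For $j\in S$, let $g^j$ vanish outside $S$ and solve $Lg^j=e_j$ on $S$. It is nonnegative by the maximum principle, and is a unit potential.

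The expected exit time of simple random walk from $S$, as a function $u$ of the starting point, solves $Lu=D\mathbf1$ on $S$ and vanishes outside. By the symmetry of $L$ and Lemma 5(c),
$$u_j=\sum_kD_kg^j_k\le9h(3M)\le243h(M).$$

*Step 2: a bound on $\omega$.* Start the walk $X$ at $j\in S$. Let $\tau$ be the first time it is at $i$ or outside $S$, and let $\pi_j=\mathbb P(X_\tau=i)$. On $S\setminus\{i\}$ we have $Lv=-w\le0$. Optional stopping gives $v_j\le\pi_jv_i$, so $\pi_j\ge v_j/\bar v$.

If $\|f\|_\infty\le1$ and $\|\mathcal Lf\|_\infty\le\varepsilon$, then
$$|f_j-\mathbb Ef(X_\tau)|\le\varepsilon\,\mathbb E\tau,\qquad |\mathbb Ef(X_\tau)-f_i|\le2(1-\pi_j).$$
By Step 1 and $\varepsilon h(M)=r\ell$,
$$\rho+\omega_{ij}\le\rho'+2(\bar v-v_j)/\bar v,\qquad\text{where }\rho'=\rho+243r\ell. \tag{11}$$
Since $r\le\varepsilon^{1/10}$, we have $\rho'\lesssim\varepsilon^{1/20}$. Therefore $\log(1+2/\rho')\gtrsim\ell$.

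*Step 3: summing the capacities.* For $0<t\le\bar v$, apply Lemma 5(b) and (d) to $(v-\bar v+t)_+$. They show that at least $\lceil\gamma t\rceil$ vertices of $S$ satisfy $\bar v-v_j<t$. If $S$ is listed by decreasing $v$, the vertex in position $\lceil\gamma t\rceil$ is therefore one of them. Each position corresponds to an interval of $t$ of length at most $1/\gamma$. By (10) and (11),
$$M\ge\gamma\int_0^{\bar v}\frac{dt}{\rho'+2t/\bar v}=\frac{\gamma\bar v}2\log(1+2/\rho').$$
So $\gamma\bar v\lesssim M/\ell$.

By (5) and Lemma 5(c), the bias is at most
$$3M\varepsilon\big(1+8\gamma\bar v\min(3M,\kappa)\big)\lesssim\varepsilon M+\varepsilon h(M)/\ell.$$
Finally, $\ell\lesssim\varepsilon^{-1/10}\le M\le h(M)/M$, so the second term dominates up to a constant. ∎

## Appendix D

**Proof of Theorem 1(i).** Put $q=n/N$ and $\xi_t=\phi_t^\top(\hat\vartheta_{t-1}-\vartheta)$. The projection ensures $|\xi_t|\le2$.

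*Step 1: reduction to prediction error.* Condition on the past and on $i_t$. Let $\hat\theta$, $c$ and $p$ be the estimate, gaps and design of this round. Put $Q=Q(p)$ and $z=\hat\theta-\theta_{i_t}$, and let $x^*$ be an optimal arm. By Lemma 4 and Cauchy–Schwarz,
$$\begin{aligned}
\mathbb E_p(x^*-x)^\top\theta_{i_t}&=\mathbb E_pc-c(x^*)-x^{*\top}z+\mathbb E_p\,x^\top z\\
&\le r-c(x^*)+2\sqrt{\tfrac dr\,(r+c(x^*))}\;\|z\|_Q\\
&\le2r+\tfrac dr\|z\|_Q^2 .
\end{aligned}$$
The conditional mean of $\xi_t^2$ is $\|z\|_Q^2$. Hence
$$R_T\le2rT+\frac dr\,\mathbb E\sum_t\xi_t^2. \tag{12}$$

*Step 2: prediction error.* Let $Y_t=\|\hat\vartheta_t-\vartheta\|^2_{A_t}$ and
$$u_t=\phi_t^\top A_t^{-1}\phi_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Projection does not increase the distance to $\vartheta$, so
$$Y_t\le Y_{t-1}+\xi_t^2+2\xi_t(\eta_t-\xi_t)+u_t(\eta_t-\xi_t)^2 .$$
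Thus $\mathbb EY_t\le\mathbb E[Y_{t-1}-\xi_t^2+5u_t]$. By (6), $Y_0\le2dq$. Summing over $t$ gives
$$\mathbb E\sum_t\xi_t^2\le2dq+5\,\mathbb E\log\det(A_0^{-1}A_T). \tag{13}$$

*Step 3: the determinant.* For an orthogonal matrix $O$, conjugation by $I_n\otimes O$ fixes $A_0$, preserves $\det A_T$, and replaces each $x_t$ by $Ox_t$. For uniformly random $O$, the mean of $Ox_tx_t^\top O^\top$ is at most $I_d/d$. Each user arrives $s$ times in expectation. Concavity of $\log\det$ and the identity $sN/d^2=r^{-2}$ now give
$$\mathbb E\log\det(A_0^{-1}A_T)\le\log\det\Big(I+\frac sdA_0^{-1}\Big)=d\sum_{k=1}^n\log\Big(1+\frac1{r^2(1+\sigma_k^2/\varepsilon^2)}\Big).$$

Recall that $r=\varepsilon h(N)$. The last fraction is at most $\big(140\,h(n/k)/h(N)\big)^2$. For $k\ge2$ this follows from Lemma 2, and for $k=1$ from $\varepsilon h(n)\ge1$. Also $h(n/k)/h(N)\le\max\{(q/k)^2,(q/k)^3\}$. The sum over $k$ is therefore at most
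$$q\int_0^\infty\log\big(1+140^2\max\{x^{-4},x^{-6}\}\big)\,dx\lesssim q.$$

By (12) and (13), $R_T\lesssim rT+d^2q/r=2rT=2\Psi_{\rm net}\,d\sqrt{nT}$. ∎

## Appendix E

**Proof of Theorem 1(ii).** We must show $R_{i,T}\lesssim rs$. A round costs at most $2$, so we may assume $r\le1/16$. Since $rT\ge rM\ge1$, the first two stages last at most $2rT$ and $2\rho T$ rounds. Both therefore fit in the horizon.

Condition on the past at the start of a stage. The estimate (8) has mean $\sum_jw^i_j\theta_j$. Its centred summands are martingale differences, and the conditional mean of $y_t^2$ is at most $2$. So its covariance is at most
$$\Sigma=\frac{2n}{T'}\sum_j(w^i_j)^2Q(p_j)^{-1}.$$
The centred estimate $z$ satisfies $\mathbb E\|z\|^2_{\Sigma^{-1}}\le d$ and $|x^\top z|\le\|x\|_\Sigma\|z\|_{\Sigma^{-1}}$. With Lemma 3, this gives, for any $\mathcal X\subseteq\mathcal D$ determined before the stage,
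$$\mathbb E\max_{x\in\mathcal X}\big(x^\top(\bar\theta_i-\theta_i)\big)^2\lesssim r^2+\frac{dn}{T'}\max_{x\in\mathcal X}\sum_j(w^i_j)^2\|x\|^2_{Q(p_j)^{-1}}. \tag{14}$$

*Stage 1.* The regret of user $i$ is at most $4rs$. Put $\zeta_i=\max_{x\in\mathcal D}|x^\top(\tilde\theta_i-\theta_i)|$. In this stage $\|x\|^2_{Q(p_j)^{-1}}\le d$, and $\sum_j(w^i_j)^2\le1/(M\rho)$ by (7). From (14) and $\nu^2=r^3M$,
$$\mathbb E\zeta_i^2\lesssim r^2+\frac{\nu^2}{rM\rho}\lesssim r\rho,\qquad\text{and hence}\quad\mathbb E\zeta_i\lesssim\rho. \tag{15}$$

*Stage 2.* By Lemma 4, a visit of user $i$ has conditional expected regret at most $\rho+2\zeta_i$. The visits are independent of Stage 1, and their expected number is at most $2\rho s$. So the regret is $\lesssim\rho^2s=rs$.

For $x\in\mathcal D_i$ and any user $j$,
$$c_j(x)\le c_i(x)+2\max_{x'\in\mathcal D}|x'^\top(\tilde\theta_j-\tilde\theta_i)|\le\rho+2(\omega_{ij}+\zeta_i+\zeta_j).$$
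Let $\zeta_i'=\max_{x\in\mathcal D_i}|x^\top(\hat\theta_i-\theta_i)|$. Apply (14) and Lemma 4 with $T'\ge\rho T$, and then average over Stage 1 using (15):
$$\mathbb E(\zeta_i')^2\lesssim r^2+\frac{d^2}{\rho^2s}\sum_j(w^i_j)^2(\rho+\omega_{ij})\le r^2+\frac{\nu^2}{rM}=2r^2 .$$
The second inequality uses $w^i_j(\rho+\omega_{ij})\le1/M$.

*Stage 3.* If $\zeta_i\le\rho/2$, then $\mathcal D_i$ contains an optimal arm, and a visit costs at most $2\zeta_i'$. Otherwise every arm in $\mathcal D_i$ costs at most $\rho+2\zeta_i\le8\zeta_i^2/\rho$. The expected cost of a visit is thus at most $2\mathbb E\zeta_i'+8\mathbb E\zeta_i^2/\rho\lesssim r$. Adding the three stages proves the claim. ∎

## Appendix F

We describe the graphs used in both lower bounds, and then prove Theorem 2(i).

**Reservoirs.** To attach a *reservoir of size $m$* to a vertex $a$, join $a$ to the root of a binary tree with $m$ vertices and depth $\lfloor\log_2m\rfloor$. Then add edges between these $m$ vertices for as long as this is possible with all degrees at most $\kappa$.

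At the end, the reservoir vertices of degree below $\kappa$ are pairwise adjacent. So either at least $m/2$ vertices have degree $\kappa$, or more than $m/2$ have degree at least $\max(1,m/2-1)\ge m/4$. In both cases their total degree satisfies
$$\mathrm{vol}\ge m\min(m,\kappa)/8.$$

Let $u$ vanish outside the reservoir and solve $(Lu)_j=D_j/\mathrm{vol}$ inside it. This is a unit potential. Summing the equations shows that $u=1$ at the root, and Lemma 5(a) gives $0\le u\le1+\log_2m$.

**Extension from a path.** Our graphs consist of a path, called the *spine*, with reservoirs attached at distinct vertices. Their maximum degree is at most $\kappa$.

For a function $\varphi$ on the spine, put $J_a=\sum_{a'}(\varphi_a-\varphi_{a'})$, summed over the spine neighbours of $a$. Suppose that $J_a=0$ wherever there is no reservoir. Extend $\varphi$ to the reservoir at $a$ as $\varphi_a+J_au$. Then $\mathcal L\varphi=0$ on the whole spine. On a reservoir of size $m$ at $a$,
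$$|\varphi-\varphi_a|\le|J_a|(1+\log_2m),\qquad |\mathcal L\varphi|\le\frac{8|J_a|}{m\min(m,\kappa)}. \tag{16}$$

Label the spine by consecutive integers. For an integer $H\ge1$ we use the trapezoid and the ramp,
$$g_j=\min\{1,(2-|j|/H)_+\},\qquad f_j=\max\{-3,\min\{3,j/H\}\}.$$
The trapezoid has $|J_a|=1/H$ at $a=\pm H,\pm2H$. The ramp has $|J_a|=1/H$ at $a=\pm3H$. All other $J_a$ are zero.

**Testing.** We use the following standard facts [18, Chapters 14 and 15]. The laws $P,P'$ of the history under $\Theta,\Theta'$ satisfy
$$\mathrm{KL}(P\|P')=\tfrac12\,\mathbb E_P\sum_t\big(x_t^\top(\theta_{i_t}-\theta'_{i_t})\big)^2.$$
By Pinsker's inequality, every test between them has average error at least $\frac12(1-\sqrt{\mathrm{KL}/2})$. Given $i_t$, the sign of a coordinate of $x_t$ is such a test. With hypercube arms, regret adds over coordinates, and a wrong sign in coordinate $k$ costs user $j$ exactly $2|\theta_{jk}|/\sqrt d$.

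**Proof of Theorem 2(i).** Take $r,N$ from (2). Put $m=H=\lceil N\rceil\le n_0$ and $q=\lfloor n/(9m)\rfloor\ge n/(18m)$.

On a spine of $n-4mq$ vertices, choose $q$ disjoint segments of $4m+1$ vertices. Give each segment a translate of the trapezoid and the four reservoirs of size $m$ that it needs. Call the extended functions $g^1,\dots,g^q$. Their supports are disjoint, and so are the supports of the functions $\mathcal Lg^a$. By (16) and (2),
$$\|g^a\|_\infty\le2,\qquad \|g^a\|_2^2\le36m\le72N,\qquad \|\mathcal Lg^a\|_\infty\le8/h(m)\le8\varepsilon/r .$$

Draw $z_1,\dots,z_q$ independently and uniformly from $\{\pm1\}^d$, and set
$$\theta_j=\frac\delta{\sqrt d}\sum_ag^a_jz_a,\qquad \delta=r/24 .$$
Every such $\Theta$ lies in $\mathcal C_G(\varepsilon)$. Flipping one coordinate of $z_a$ changes the mean payoff of user $j$ by $2\delta|g^a_j|/d$. The resulting divergence is
$$2\delta^2\|g^a\|_2^2/\nu^2\le144\,\delta^2N/\nu^2=1/4.$$

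On the flat top of a trapezoid, each coordinate is therefore wrong with average probability at least $1/4$. A wrong coordinate costs $2\delta/d$, so a visit there costs at least $\delta/2$ on average. The flat tops contain $q(2m+1)\ge n/9$ users. Hence the average of $R_T$ is at least $\delta T/18$, which is $\Psi_{\rm net}\,d\sqrt{nT}/432$. ∎

## Appendix G

**Proof of Theorem 2(ii).** Take $r,M$ from (3).

*Step 1: the graph.* Let $m_*$ solve $\varepsilon h(m_*)=r\ell$, and put
$$m=\lceil\max(m_*,\ell^2)\rceil,\qquad H=\lceil m/\ell\rceil,\qquad m'=\min(n_0,\lceil1/\varepsilon\rceil).$$
We record four consequences.

- By (3), $m_*\le M$ and $\ell^2\lesssim\varepsilon^{-1/10}\le M$. So $m\lesssim M$.
- By (4), $H\le m\le n_0$ and $m'\min(m',\kappa)\ge1/\varepsilon$.
- Since $m\ge\ell^2$, we have $\ell\le H\le2m/\ell$.
- Since $m_*\le\sqrt{\ell/\varepsilon}$, both $\log(em)$ and $\log(em')$ are $\lesssim\ell$.

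Take a spine containing $-3H,\dots,3H$. Attach reservoirs of size $m$ at $\pm H$ and $\pm2H$, and of size $m'$ at $\pm3H$. This uses at most $13n_0$ vertices. Prolong the spine so that the graph has exactly $n$.

Extend the ramp $f$ and the trapezoid $g$ as in Appendix F. By (16), for an absolute constant $C_1\ge1$,
$$\|f\|_\infty,\ \|g\|_\infty\le C_1,\qquad \|\mathcal Lf\|_\infty\le8\varepsilon,\qquad \|\mathcal Lg\|_\infty\le8\ell/h(m)\le8\varepsilon/r .$$
The support of $g$ lies in the segment $|j|\le2H$ and the four reservoirs attached to it. On those four reservoirs $|f|\ge1$. Finally, $f_0=0$ and $g_0=1$.

*Step 2: the instances.* Put $a_0=1/(16C_1)$ and $\delta=c_1r$, where the absolute constant $c_1\le1/(2C_1)$ is chosen below. Let $d'=\lfloor d/2\rfloor\ge d/3$. For $z\in\{\pm1\}^{d'}$ define
$$\theta_{j,2k-1}=\frac{a_0}{\sqrt d}(f_j+\delta g_jz_k),\qquad \theta_{j,2k}=\frac{a_0}{\sqrt d}(f_j-\delta g_jz_k)\qquad(k\le d').$$
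If $d$ is odd, the last coordinate is zero. By Step 1, all these instances lie in $\mathcal C_G(\varepsilon)$. Let $P_z$ be the law of the history under $z$.

If some user has regret above $rs$ under some $z$, we are done. Assume from now on that this does not happen.

*Step 3: information costs regret.* Say that an arm *splits* pair $k$ if its coordinates $2k-1$ and $2k$ have opposite signs. Flipping $z_k$ changes the mean payoff of user $j$ by $4a_0\delta|g_j|/d$ if the arm splits pair $k$. Otherwise it leaves the mean unchanged.

Fix $z$. Let $Z_j$ be the expected total number of split pairs over the visits of user $j$. Always $Z_j\le ds$.

If $|f_j|\ge r$, then $\delta|g_j|\le|f_j|/2$. Both coordinates of each pair of $\theta_j$ then have the sign of $f_j$, and magnitude at least $a_0|f_j|/(2\sqrt d)$. Each split therefore costs user $j$ at least $a_0|f_j|/d$. Since that user's regret is at most $rs$, in all cases
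$$Z_j\le\frac{ds}{a_0}\min\{1,r/|f_j|\},$$
where the minimum is $1$ if $f_j=0$. Summing over user $0$, the rest of the segment, and the four reservoirs gives
$$\sum_jg_j^2Z_j\lesssim ds\Big(1+2\sum_{j=1}^{2H}\frac{rH}j+4rm\Big)\lesssim ds\,(1+rm)\lesssim ds\,rM .$$
Here we used $H\log(2eH)\lesssim H\ell\lesssim m$, then $m\lesssim M$ and $rM\ge1$.

*Step 4: the regret of user $0$.* Let $z^{(k)}$ be $z$ with coordinate $k$ flipped. For every $z$,
$$\sum_{k\le d'}\mathrm{KL}(P_z\|P_{z^{(k)}})=\frac{8a_0^2\delta^2}{d^2}\sum_jg_j^2Z_j\lesssim c_1^2\,d\,\frac{r^3M}{\nu^2}=c_1^2d .$$
The implied constant does not depend on $c_1$. Choose $c_1$ so that the average divergence over $k$ is at most $1/2$.

By Pinsker's and Jensen's inequalities, on a visit of user $0$ coordinate $2k-1$ is wrong with probability at least $1/4$, on average over $z$ and $k$. Each such error costs $2a_0\delta/d$. Hence the average of $R_{0,T}$ over $z$ is at least
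$$s\cdot d'\cdot\frac{a_0\delta}{2d}\ge\frac{a_0c_1}6\,rs .$$
Since $rs=\Psi_{\rm usr}\,d\sqrt{T/n}$, the proof is complete. ∎

## Appendix H

**Proof of Proposition 1.** (i) Identity (9) becomes $e_i^\top=w^\top+v^\top L$, so $v_j$ replaces $D_jv_j$ in Appendices A–C. The degree ratio was used only in Lemma 5(c). Its replacement,
$$v_j\le1+8\gamma\bar v\min(|S|,3),$$
holds trivially on every connected graph.

In Appendix C, use the continuous-time walk with generator $-L$. Its expected exit time from $S$ is $\sum_kg^j_k$, and $\|Lf\|_\infty\le\varepsilon$ gives the same optional-stopping bound. Thus Lemmas 1–3 hold for $L$ with $\kappa=3$, and Appendices D and E apply unchanged.

For the lower bounds, apply Theorem 2 with $\kappa=3$ and with $\varepsilon/3$ in place of $\varepsilon$. Its graphs have maximum degree at most three, so its instances satisfy $\|(L\Theta)_i\|\le\varepsilon$. The factors change only by constants.

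(ii) Put $g_j=\sqrt{D_j/(n-1)}$. Then $D^{-1/2}LD^{-1/2}g=0$ and $\|g\|_2^2=2$, and $g=1$ at the centre. Let $\theta_j=\delta g_jz/\sqrt d$, with $\delta=\nu/4$ and $z$ uniform on $\{\pm1\}^d$. Flipping one coordinate of $z$ gives divergence $2\delta^2\|g\|_2^2/\nu^2=1/4$. As in Appendix F, a visit of the centre costs at least $\delta/2$ on average. Its average regret is therefore at least $s\delta/2=\frac18d\sqrt{T/n}$. ∎
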